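# Simpler Approximation and Sampling Algorithms for $\ell_1$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an $n\times d$ matrix $A$ and an $n$-vector $b$, the $\ell_1$ regression problem asks for an $x$ making $\|Ax-b\|_1$ as small as possible. Clarkson showed that the minimum can be approximated within a factor $1+\epsilon$ in $O(n\log n)d^{O(1)}$ time, plus either $O(n)(d/\epsilon)^{O(1)}$ deterministic time or $(d/\epsilon)^{O(1)}$ Monte Carlo time. This paper derives both bounds from one short argument, which uses no $\ell_1$ conditioning, no probability, and no quoted theorem. After Gram-Schmidt, the plain ellipsoid method finds such an approximation in $O(nd^3\log n+d^3/\epsilon)$ time. The weighted coresets that were a by-product of Clarkson's analysis are obtained separately, with a smaller size, by repeating Gram-Schmidt $O(\log\log n)$ times and then sampling.

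## 1 Introduction

Given an $n\times d$ matrix $A$ and an $n$-vector $b$, let

$$F(x)\equiv\|Ax-b\|_1,$$

and let $\hat x$ be a minimizer of $F$. Thus $\hat x$ is the linear fit to $n$ data points that has the least total absolute error. Call $x$ a *$(1+\epsilon)$-approximation* if $F(x)\le(1+\epsilon)F(\hat x)$.

The main result of Clarkson [Cla05] is that a $(1+\epsilon)$-approximation can be found in time nearly linear in $n$ and polynomial in $d$ and $1/\epsilon$, whatever the entries of $A$ and $b$. Moreover, if a failure probability $\gamma$ is allowed, the part of the time that depends on $\epsilon$ need not depend on $n$. Theorem 3.2 below gives the same conclusions with smaller exponents and no chance of failure.

Throughout, $0<\epsilon\le1$ and $0<\gamma<1$. Time is the number of exact real operations, square roots included, as in [Cla05]. Logarithms inside $O(\cdot)$ are read as being at least 1.

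**Related work.** Clarkson's proof has three parts. A rounding procedure conditions $A$ for the $\ell_1$ norm, a subgradient scheme solves conditioned instances, and a weighted sample reduces the number of rows.

Later work improved each part. Dasgupta et al. [DDH+09] used well-conditioned bases and a net argument, and random embeddings made the conditioning faster [CDM+13]. Nesterov [Nes09] developed gradient methods for relative error. Cohen and Peng [CP15] replaced rounding by an iteration for Lewis weights [Lew78], and Durfee, Lai and Sawlani [DLS18] combined this with stochastic gradient descent. That combination is the simplest earlier route I know to a bound of Clarkson's Monte Carlo form. It still needs a conditioning theorem, a probabilistic analysis, and a convergence proof for the solver. The proof here needs only the last of these.

**The ellipsoid iteration.** The solver is the ellipsoid method of Yudin and Nemirovski [YN76] and Shor [Sho77], with its usual volume analysis, given here in full. Its use for regression is not new; see Stovba [Sto20] and the survey [YMM16]. The closest work is that of Meng and Mahoney [MM13], who give a randomized cutting-plane method for $\ell_1$ regression.

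Clarkson's concluding remarks raise the direct use of the ellipsoid method, but leave open whether a dependence on bit length can be avoided. It can, by the orthogonalization with which his own algorithm begins. He uses it to place $\{x \mid \|Ax\|_1\le1\}$ between two balls. Here it is used to do the same for the set of near-optimal points.

**Separating $n$ from $\epsilon$.** The iteration takes $O(nd^3\log(n/\epsilon))$ time. This appears to couple $n$ with $\epsilon$, which is what sampling is meant to avoid. However,

$$n\ln\frac1\epsilon\;=\;n\ln n+n\ln\frac1{n\epsilon}\;\le\;n\ln n+\frac1\epsilon. \tag{1}$$

Absorbing a logarithm in this way is a common device. The point here is that it makes the whole probabilistic part of the proof unnecessary.

**Sampling.** Coresets are of interest apart from running times, so Section 4 also proves the coreset bound [Cla05, Theorem 4.7]. The expected size drops from $O(d^{3.5}\epsilon^{-2}\log(d/\epsilon\gamma))$ to $O(d\epsilon^{-2}(d\log(1/\epsilon)+\log(1/\gamma)))$.

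The concentration step is the standard net argument, as in Schechtman [Sch87] and [DDH+09]. The sampling probabilities come from the iteration of Cohen and Peng, and what is simplified is its analysis. Theirs uses a contraction estimate, the existence of a fixed point, and a separate comparison of the first iterate with that fixed point. These are replaced by two uses of the Cauchy-Schwarz inequality.

**Detailed time bounds.** The bounds of Theorems 3.7 and 4.8 of [Cla05] are

$$O\big(nd^5(\log n\log d+\log(d/\epsilon)/\epsilon^2)\big) \tag{2}$$

deterministically, and

$$O(nd^5\log n\log d)+O\big(d^{8.5}\epsilon^{-4}\log^3 d\,\log^2(1/\epsilon)\log(1/\gamma)\big) \tag{3}$$

with failure probability $\gamma$. The single deterministic algorithm given here takes $O(nd^3\log(n/\epsilon))$ time, which is within (2). By (1), this is $O(nd^3\log n)+O(d^3/\epsilon)$, which is within (3) term by term.

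**Outline.** Section 2 normalizes the input, and Section 3 proves the main theorem. Section 4 treats coresets, and is not used for the main theorem. A few remarks end the paper.

## 2 Normalization

Apply Gram-Schmidt to the columns of $A$ and then to $b$, dropping any column of $A$ that depends on earlier ones. This takes $O(nd^2)$ time. If $A=0$, or $b$ is in the column space of $A$, an exact optimum is at hand.

Otherwise we have a matrix $Q$ whose columns are an orthonormal basis of that column space, and $b=Qc+\beta b'$, where $\beta>0$ and $b'$ is a unit vector orthogonal to the columns of $Q$. The change of variable $Ax=Q(c+\beta x')$ gives $Ax-b=\beta(Qx'-b')$. It preserves approximation ratios, and a triangular solve recovers $x$ from $x'$.

So in this section and the next, assume that *the columns of $[A\ b]$ are orthonormal*. In particular, $d<n$. Let $B(x,r)$ be the Euclidean ball with center $x$ and radius $r$, and let

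$$S\equiv\{x\mid F(x)\le F(\hat x)+\epsilon\}.$$

**Lemma 2.1** *Every point of $S$ is a $(1+\epsilon)$-approximation, and*

$$B(\hat x,\epsilon/\sqrt n)\subset S\subset B(0,2\sqrt n).$$

**Proof:** Recall that $\|y\|_2\le\|y\|_1\le\sqrt n\|y\|_2$ for $n$-vectors $y$. We have

$$F(x)\ge\|Ax-b\|_2=\sqrt{\|x\|_2^2+1}.$$

Hence $F(\hat x)\ge1$, which gives the first claim. Hence also every $x\in S$ has $\|x\|_2\le F(x)\le F(0)+1\le2\sqrt n$. The inner ball lies in $S$ because

$$F(x)-F(\hat x)\le\|A(x-\hat x)\|_1\le\sqrt n\,\|x-\hat x\|_2. \qquad\blacksquare$$

## 3 A Deterministic Algorithm

### 3.1 The ellipsoid iteration

Let $\lambda\equiv\sqrt{1+1/d^2}$ and $T\equiv\lceil6d^2\ln(2n/\epsilon)\rceil$. Start with $x_0:=0$ and the $d\times d$ matrix $M_0:=2\sqrt n\,I$. For $k=0,\ldots,T-1$, compute

$$g:=A^{\top}\operatorname{sgn}(Ax_k-b),\qquad u:=M_k^{\top}g/\|M_k^{\top}g\|_2,$$

where signs are taken coordinate by coordinate, and set

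$$x_{k+1}:=x_k-\frac{M_ku}{d+1},\qquad M_{k+1}:=\lambda M_k\Big(I-\frac{uu^{\top}}{d+1}\Big).$$

Return the iterate with the smallest value of $F$.

The vector $s=\operatorname{sgn}(Ax_k-b)$ satisfies $F(x)\ge s^{\top}(Ax-b)$ for all $x$, with equality at $x_k$. Therefore

$$g^{\top}(x_k-x)\ge F(x_k)-F(x). \tag{4}$$

If $g=0$, then $x_k$ is optimal by (4), and the algorithm returns it at once. Otherwise $u$ is well defined, since $M_k$ is a product of invertible matrices.

### 3.2 Analysis of the iteration

Let $E_k$ be the ellipsoid $\{x_k-M_kz \mid \|z\|_2\le1\}$.

**Lemma 3.1** *Every $x\in E_k$ with $F(x)\le F(x_k)$ lies in $E_{k+1}$, and*

$$\operatorname{vol}E_{k+1}<e^{-1/(6d)}\operatorname{vol}E_k.$$

**Proof:** Write $x=x_k-M_kz$ with $\|z\|_2\le1$. By (4), $g^{\top}M_kz\ge0$, so $t\equiv u^{\top}z$ lies in $[0,1]$. Put $z'\equiv z-\frac{1-t}{d}u$. Then

$$\|z'\|_2^2=\|z\|_2^2-\frac{2t(1-t)}d+\frac{(1-t)^2}{d^2}\le\lambda^2.$$

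Since $1-u^{\top}z'=(d+1)(1-t)/d$, we have

$$z=\frac u{d+1}+\Big(I-\frac{uu^{\top}}{d+1}\Big)z'.$$

So $x=x_{k+1}-M_{k+1}(z'/\lambda)$, which is in $E_{k+1}$.

The ratio of the volumes is

$$\frac{\det M_{k+1}}{\det M_k}=\frac{(1+1/d^2)^{d/2}}{1+1/d}\le\frac{e^{1/(2d)}}{2^{1/d}}<e^{-1/(6d)},$$

using $(1+1/d)^d\ge2$ and $\ln2>2/3$. ■

**Theorem 3.2** *For any $n\times d$ matrix $A$ and $n$-vector $b$, a $(1+\epsilon)$-approximation can be found deterministically in $O(nd^3\log(n/\epsilon))$ time, and hence in*

$$O(nd^3\log n)+O(d^3/\epsilon)$$

*time.*

**Proof:** By Lemma 2.1, it is enough to show that some iterate lies in $S$. Suppose none does. Then $F(x)<F(x_k)$ for every $x\in S$ and every $k$. Since $S\subset E_0$, Lemma 3.1 gives $S\subset E_T$. It also gives

$$\operatorname{vol}E_T<e^{-T/(6d)}\operatorname{vol}E_0\le\Big(\frac{\epsilon}{2n}\Big)^d\operatorname{vol}B(0,2\sqrt n)=\operatorname{vol}B(\hat x,\epsilon/\sqrt n)\le\operatorname{vol}S,$$

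a contradiction.

A step consists of a few matrix-vector products and a rank-one update, and takes $O(nd)$ time. Including the normalization, the total is $O(nd^2+ndT)=O(nd^3\log(n/\epsilon))$. The second bound follows from (1). ■

This proves both (2) and (3). Clarkson's description, a first phase independent of $\epsilon$ followed by additional work independent of $n$, also holds. The iterates do not depend on $\epsilon$, and those computed in the first $O(nd^3\log n)$ time include a $(1+1/n)$-approximation. More steps are needed only if $n<1/\epsilon$. In that case they cost $O(nd^3(1+\ln(1/(n\epsilon))))=O(d^3/\epsilon)$.

## 4 A Sampling Construction

In this section $A$ and $b$ are again arbitrary, except that zero rows of $[A\ b]$, which contribute nothing to $F$, are deleted. Let $V$ be the column space of $[A\ b]$, and let $D\le d+1$ be its dimension. Every vector $Ax-b$ lies in $V$.

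### 4.1 A tail estimate

The only result used without proof is the Chernoff bound; see [McD98, Theorem 2.3].

**Theorem 4.1** *If $X$ is a sum of independent random variables with values in $[0,1]$, then for $\delta>0$,*

$$\operatorname{Prob}\{|X-EX|\ge\delta EX\}\le2\exp\Big(-\frac{\delta^2EX}{2+\delta}\Big).$$

### 4.2 The sampling probabilities

Call a positive $n$-vector $w$ an *envelope* if

$$|y_i|\le w_i\|y\|_1\qquad\text{for all }y\in V\text{ and all }i,$$

and call $\sum_iw_i$ its *total*. In the language of Langberg and Schulman [LS10], the $w_i$ are upper bounds on the sensitivities. The all-ones vector is an envelope of total $n$. The next lemma shows how to improve a large envelope.

**Lemma 4.2** *From an envelope $w$ of total $W$, an envelope of total at most $\sqrt{DW}$ can be computed in $O(nd^2)$ time. Consequently, one of total at most $2D$ can be computed in $O(nd^2\log\log n)$ time.*

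**Proof:** Use Gram-Schmidt to find an $n\times D$ matrix $U$ whose columns are a basis of $V$, orthonormal for the inner product $\sum_iy_iy_i'/w_i$. Let $w'_i$ be the Euclidean length of row $i$ of $U$. It is positive, because $[A\ b]$ has no zero row. For $y=Uz$,

$$\|z\|_2^2=\sum_i|y_i|\frac{|y_i|}{w_i}\le\|y\|_1^2. \tag{5}$$

So $|y_i|\le w_i'\|z\|_2\le w_i'\|y\|_1$, and $w'$ is an envelope. Summing the squared norms of the $D$ basis vectors gives $\sum_i(w_i')^2/w_i=D$, so $\sum_iw_i'\le\sqrt{DW}$ by Cauchy-Schwarz.

Starting from the all-ones vector, $k$ such rounds give a total of at most $D(n/D)^{1/2^k}$. This is at most $2D$ once $2^k\ge\log_2n$. ■

### 4.3 The sample

Given probabilities $p_i$, let $Z$ be the random diagonal matrix with independent entries $Z_{ii}$, equal to $1/p_i$ with probability $p_i$ and to 0 otherwise. The *sample problem* is to minimize $\|Z(Ax-b)\|_1$. Its expected number of rows is $\sum_ip_i$. Put

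$$K\equiv\frac{36}{\epsilon^2}\Big((d+1)\ln\frac{33}\epsilon+\ln\frac2\gamma\Big).$$

**Lemma 4.3** *Suppose $w$ is an envelope and $p_i\ge\min\{1,Kw_i\}$ for all $i$. With probability at least $1-\gamma$,*

$$\big|\,\|Zy\|_1-\|y\|_1\big|\le\frac\epsilon3\|y\|_1\qquad\text{for all }y\in V. \tag{6}$$

*When (6) holds, every optimum $x_Z$ of the sample problem is a $(1+\epsilon)$-approximation.*

**Proof:** Let $\Sigma\equiv\{y\in V \mid \|y\|_1=1\}$, and fix $y\in\Sigma$. The sum $K\|Zy\|_1=\sum_iKZ_{ii}|y_i|$ has mean $K$. Its terms with $p_i<1$ lie in $[0,1]$. The other terms are constants, and can be split into constants in $[0,1]$. Theorem 4.1 with $\delta=\epsilon/4$ shows that $|\,\|Zy\|_1-1|\le\epsilon/4$, except with probability at most $2\exp(-\epsilon^2K/36)$.

Let $N$ be a maximal subset of $\Sigma$ whose pairwise $\ell_1$ distances exceed $\epsilon/16$. In $V$, the $\ell_1$ balls of radius $\epsilon/32$ about its points are disjoint, and lie within distance $1+\epsilon/32$ of the origin. Comparing volumes gives $|N|\le(33/\epsilon)^D$. By the choice of $K$, with probability at least $1-\gamma$ the estimate above holds at every point of $N$. Assume that it does.

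Let $\Delta\equiv\max_{y\in\Sigma}|\,\|Zy\|_1-1|$, attained at $y$, and take $y'\in N$ within distance $\epsilon/16$ of $y$. Then

$$\Delta\le\big|\,\|Zy'\|_1-1\big|+\|Z(y-y')\|_1\le\frac\epsilon4+(1+\Delta)\frac\epsilon{16}.$$

So $\Delta\le\epsilon/3$, which is (6). Finally,

$$(1-\epsilon/3)F(x_Z)\le\|Z(Ax_Z-b)\|_1\le\|Z(A\hat x-b)\|_1\le(1+\epsilon/3)F(\hat x),$$

and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ■

**Theorem 4.4** *For any $A$ and $b$, probabilities $p_i$ with*

$$\sum_ip_i\le2(d+1)K=O\Big(\frac d{\epsilon^2}\Big(d\log\frac1\epsilon+\log\frac1\gamma\Big)\Big)$$

*can be computed in $O(nd^2\log\log n)$ time, with the following property. For these or any larger probabilities, with probability at least $1-\gamma$, (6) holds and every optimum of the sample problem is a $(1+\epsilon)$-approximation.*

**Proof:** Take $w$ from Lemma 4.2, let $p_i\equiv\min\{1,Kw_i\}$, and apply Lemma 4.3. ■

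Lemma 4.3 also covers the particular distribution used in [Cla05]. The hypotheses below are the normalization under which that distribution is defined, and $a_{i\cdot}$ denotes row $i$ of $A$.

**Corollary 4.5** *Suppose that $\|x\|_1\le d^{1.5}\|Ax\|_1$ for all $x$, and that $d=\|b\|_1\le2F(\hat x)$. Let $f_i\equiv|b_i|+\|a_{i\cdot}\|_1$ and $p_i\equiv\min\{1,rf_i/(2d)\}$. The conclusions of Lemma 4.3 hold whenever*

$$r\ge6d^{2.5}K=O\big(d^{3.5}\epsilon^{-2}\log(d/\epsilon\gamma)\big).$$

**Proof:** Any $y=Ax-\tau b$ has $\|y\|_1\ge|\tau|F(\hat x)\ge|\tau|d/2$. Hence $|\tau|\le2\|y\|_1$, and

$$\|x\|_1\le d^{1.5}(\|y\|_1+|\tau|d)\le3d^{1.5}\|y\|_1.$$

So $w_i\equiv3d^{1.5}f_i$ defines an envelope, and $p_i\ge\min\{1,Kw_i\}$. ■

Theorem 4.7 of [Cla05] names the explicit threshold $R=288d^{3.5}\epsilon^{-2}\ln(d/\epsilon\gamma)$. The threshold of the corollary is at most $R$ for $d\ge17$, since then $3(d+1)\le4d$ and $3((d+1)\ln33+\ln2)\le4d\ln d$. For smaller $d$, the corollary recovers $R$ only up to an absolute constant factor. The sample size in Theorem 4.4 is at most $R$ for all $d\ge2$ and $\gamma\le1/2$, since then $K\le36(3d+4)\epsilon^{-2}\ln(d/\epsilon\gamma)$.

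## 5 Concluding Remarks

Clarkson suggests that the factor $\log n$ might be removable. Envelopes reduce it to $\log\log n$, using subgradient steps in the manner of [Cla05, Nes09]. Take an envelope $w$ of total $W\le2(d+1)$, and normalize as in Section 2, but with the inner product of Lemma 4.2. Then $\|\hat x\|_2\le F(\hat x)$ by (5). Cauchy-Schwarz gives $\|Av\|_1\le\sqrt W\|v\|_2$ for all $v$, so $g=A^{\top}\operatorname{sgn}(Ax-b)$ has $\|g\|_2^2\le W$.

Starting from $x=0$, repeat $x:=x-\frac{\epsilon F(x)}{2W}g$. While $x$ is not a $(1+\epsilon)$-approximation, (4) gives $g^{\top}(x-\hat x)\ge\epsilon F(x)/2$, so the step lowers $\|x-\hat x\|_2^2$ by at least $\epsilon^2F(\hat x)^2/(4W)$. This can happen at most $4W/\epsilon^2$ times. Keeping the best iterate thus gives a second proof of (2), with the bound $O(nd^2(\log\log n+1/\epsilon^2))$.

The aim here has been short proofs, and better bounds are available by deeper methods. Faster randomized algorithms appear in [LS15, DLS18]. Coresets of size nearly linear in $d$ are given in [Tal90, CP15], and Reis and Rothvoss [RR26] show that $O(d/\epsilon^2)$ weighted rows suffice.
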